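# Growth of the subspaces in flexible inner-outer Krylov methods: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simoncini and Szyld stated that the inner subspaces built in $k$ cycles of a flexible inner-outer Krylov method, each of dimension $m$, together span at least $m+k-1$ dimensions. We prove this by listing the degrees of some polynomials. The proof covers full, truncated, and Lanczos-type outer recurrences with nonzero inner solutions and no breakdown. It requires that the initial residual have grade at least $m+k-1$, which is also necessary, and it gives the exact dimension. The published theorem is stated for a more permissive recurrence, and in that form it is false whenever $m\ge3$ and $k\ge3$. For that recurrence the same argument gives a necessary and sufficient condition for the bound, so every true instance of the published statement is covered.

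**Key words.** inner-outer iterations, flexible Krylov methods, polynomial preconditioning, grade of a vector

**AMS subject classifications.** 65F10, 15A06

## 1. Introduction

Suppose that a linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

is solved by a flexible Krylov method, such as FGMRES [5] or FQMR [9], and that each preconditioning step consists of $m$ iterations of another Krylov method. Every outer cycle then builds its own inner Krylov subspace. Let $\mathcal B_k$ collect the bases of the first $k$ of these. The main theorem of Simoncini and Szyld [8, Theorem 5.2] asserts that the range of this matrix satisfies

$$\dim\mathcal R(\mathcal B_k)\ge m+k-1.\tag{1.2}$$

The result continues to be quoted; see, e.g., [3, section 2]. We know of no proof other than the original one. Recent work on FGMRES [3], [4] bounds the residual norms, which is a different question.

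The argument in [8] first treats two consecutive subspaces, and then looks in each cycle for a vector outside all the earlier ones. In this paper we look at all the subspaces at once. Each inner subspace accounts for $m$ consecutive polynomial degrees, and the recurrence leaves no gap between these runs of degrees. Hence $\mathcal R(\mathcal B_k)$ is itself a Krylov subspace, and its dimension can be read off. This is done in section 3, using only the definitions of section 2.

The theorem cannot be proved exactly as printed, because its hypotheses admit a counterexample; see section 4. We prove two statements in its place. First, (1.2) holds for the inner-outer methods described in [8, section 2], truncated ones included, if the inner solutions are nonzero, there is no breakdown, and the initial residual has grade at least $m+k-1$. Second, under hypotheses weaker than the printed ones, we determine exactly when (1.2) holds.

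Counting degrees is a classical device, and it is used for two consecutive cycles in [8, Lemma 5.1]. The inclusion of the inner-outer spaces in a larger Krylov subspace appears in [10, Lemma 4.2] and [8, Lemma 2.2]. Equality is noted in [8, Remark 3.1] under a full rank assumption; cf. [7]. Closest to our argument is the fact that the bases of successive Arnoldi restarts, each started from the last Arnoldi vector, together span one Krylov subspace [1]; see also [2]. There the runs of degrees lie end to end. What we add is that they may overlap, so that no rank assumption is needed.

All statements refer to exact arithmetic. If a fixed right preconditioner $P$ is used, $A$ should be read as $AP^{-1}$.

## 2. General setup

We write $\mathcal K_s(A,w)=\{p(A)w:\deg p<s\}$. Let $w_1\neq0$ be the first outer vector, i.e., the normalized initial residual of (1.1), and abbreviate $\mathcal K_s=\mathcal K_s(A,w_1)$. The *grade* $\nu$ of $w_1$ is the least degree of a nonzero polynomial $p$ with $p(A)w_1=0$. Thus $\mathcal K_\nu$ is invariant under $A$, and

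$$\dim\mathcal K_s=\min\{s,\nu\}.\tag{2.1}$$

In cycle $j$, the inner method approximates the solution of $Az=w_j$ by

$$z_j=q_j(A)w_j,\qquad \deg q_j<m_j.\tag{2.2}$$

The outer method then computes

$$t_{j+1,j}\,w_{j+1}=Az_j-\sum_{i=1}^{j}t_{ij}w_i,\qquad t_{j+1,j}\ne0.\tag{2.3}$$

The condition $t_{j+1,j}\neq0$ expresses the absence of breakdown. The other coefficients are arbitrary. They may come from the Arnoldi process, from a truncated version of it [6], or from the two-sided Lanczos process. Equations (2.2)–(2.3) are the description of an inner-outer method given in [8, (2.6) and (2.14)]. The spaces of interest are

$$\mathcal R(\mathcal B_j)=\mathcal K_{m_1}(A,w_1)+\cdots+\mathcal K_{m_j}(A,w_j),\qquad \mathcal R(\mathcal B_0)=\{0\}.$$

In [8, Theorem 5.2], where $w_j$ is called $v_1^{(j)}$, one has $k\geq 2$ and $m_j=m$ for all $j$. The inner subspaces are assumed to have dimension $m$, and consecutive vectors $w_j,w_{j+1}$ are assumed to be linearly independent. In place of (2.2)–(2.3), the recurrence is

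$$w_{j+1}=Az_j+u_j,\qquad 0\ne z_j\in\mathcal K_m(A,w_j),\quad u_j\in\mathcal R(\mathcal B_{j-1}).\tag{2.4}$$

There is also a standing assumption that the minimal polynomial of $A$ with respect to $w_{k-1}$ has degree greater than $mk$; see the beginning of [8, section 5] and [8, Remark 5.3]. Since $w_{k-1}\in\mathcal K_\nu$, this assumption implies $\nu>mk\ge m+k-1$.

Both (2.2)–(2.3) and (2.4) are special cases of

$$w_{j+1}\in\mathcal R(\mathcal B_j)+A\,\mathcal R(\mathcal B_j).\tag{2.5}$$

## 3. The growing subspaces

The whole argument rests on the following observation.

**Lemma 3.1.** *For $j=1,\dots,k$, let $w_j=\phi_j(A)w_1$, where $\phi_j$ is a nonzero polynomial of degree $d_j$. Set $s_0=0$ and $s_j=\max_{i\le j}(d_i+m_i)$. If $d_j\le s_{j-1}$ for $j=1,\dots,k$, then $\mathcal R(\mathcal B_k)=\mathcal K_{s_k}$.*

*Proof.* The $j$th inner subspace is spanned by the vectors $p(A)w_1$ with $p(\lambda)=\lambda^i\phi_j(\lambda)$, $0\le i<m_j$. These polynomials have degrees $d_j,\dots,d_j+m_j-1$. Since $d_j\le s_{j-1}$, no run of degrees leaves a gap after the earlier ones, so the degrees that occur are exactly $0,1,\dots,s_k-1$. The polynomials therefore span all polynomials of degree less than $s_k$. ∎

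We can now state and prove the main result.

**Theorem 3.2.** *Let $k\ge2$, let $m_j=m$ for all $j$, and let $\nu$ be the grade of $w_1$.*

(i) *If $w_1,\dots,w_k$ are generated by (2.2)–(2.3) with $z_1,\dots,z_{k-1}$ nonzero, then*

$$\dim\mathcal R(\mathcal B_k)=\min\Big\{\nu,\ m+k-1+\sum_{j=1}^{k-1}\deg q_j\Big\}.\tag{3.1}$$

*In particular, (1.2) holds if $\nu\ge m+k-1$.*

(ii) *If $w_1,\dots,w_k$ are any nonzero vectors satisfying (2.5), then (1.2) holds if and only if $\nu\ge m+k-1$ and at least one $w_j$ lies outside $\mathcal K_{k-1}$. The latter condition holds, in particular, if $w_1,\dots,w_k$ are linearly independent.*

*Proof.* (i) By (2.2)–(2.3), we have $w_j=\phi_j(A)w_1$, where $\phi_1=1$ and

$$t_{j+1,j}\,\phi_{j+1}=\lambda q_j\phi_j-\sum_{i\le j}t_{ij}\phi_i.$$

Since $q_j\ne0$, induction shows that the first term on the right has higher degree than all the others. Hence $d_{j+1}=d_j+1+\deg q_j\le d_j+m$. Lemma 3.1 gives $\mathcal R(\mathcal B_k)=\mathcal K_{d_k+m}$, and (3.1) follows from (2.1).

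(ii) Choose successively $\phi_j$ of least degree with $w_j=\phi_j(A)w_1$, starting from $\phi_1=1$. Once $\phi_1,\dots,\phi_j$ are chosen, we have $\mathcal R(\mathcal B_j)\subseteq\mathcal K_{s_j}$, so (2.5) gives $w_{j+1}\in\mathcal K_{s_j+1}$. Thus $\phi_{j+1}$ exists and $d_{j+1}\le s_j$. By Lemma 3.1 and (2.1),

$$\dim\mathcal R(\mathcal B_k)=\min\{\nu,\ m+\max_j d_j\}.$$

Now $d_j\ge k-1$ means precisely that $w_j\notin\mathcal K_{k-1}$. Finally, $\mathcal K_{k-1}$ cannot contain $k$ linearly independent vectors. ∎

We make three comments. First, part (i) uses no orthogonality and no independence of the outer vectors, so it applies however the outer recurrence is truncated. Its hypothesis $z_j\neq0$ is also made in [8]; see (2.4). The grade condition is weaker than the one in [8].

Second, (3.1) shows that cycle $j+1$ adds exactly $1+\deg q_j$ dimensions, until $\mathcal K_\nu$ is filled. If $\nu\ge mk$, then (1.2) is an equality exactly when all the $q_j$ are constants, and the dimension is $mk$ exactly when they all have degree $m-1$.

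Third, the proof verifies the hypothesis of Lemma 3.1 in the same way when $m_j$ varies from cycle to cycle. Whenever some $d_j\ge k-1$, which is always so in case (i), we obtain

$$\dim\mathcal R(\mathcal B_k)\ge\min\{\nu,\ \min_j m_j+k-1\}.$$

For nondecreasing $m_j$ and large enough grade, this is the bound $m_1+k-1$ mentioned at the end of [8, section 5].

## 4. Comparison with the published statement

The condition in Theorem 3.2(ii) that some $w_j$ lie outside $\mathcal K_{k-1}$ is the correct replacement for the independence of consecutive vectors assumed in [8]. The two conditions coincide for $k=2$. The next example shows that in general the condition of [8] is not sufficient.

*Example 4.1.* Let $m\ge3$, $k\ge3$, and $n>mk$. Let $A$ be the cyclic shift, i.e., $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=e_1$. Take $w_j=e_1$ for odd $j$ and $w_j=e_2$ for even $j$. Every $w_j$ has grade $n$, every inner subspace has dimension $m$, and consecutive vectors are orthonormal. Moreover,

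$$w_{j+1}=Aw_j\quad(j\text{ odd}),\qquad w_{j+1}=Aw_j+(e_1-e_3)\quad(j\text{ even}).$$

Since $e_1-e_3\in\mathcal K_m(A,e_1)=\mathcal R(\mathcal B_1)$, relation (2.4) holds with $z_j=w_j$. Thus all the hypotheses of [8, Theorem 5.2] are satisfied. However,

$$\mathcal R(\mathcal B_k)=\operatorname{span}\{e_1,\dots,e_{m+1}\}$$

has dimension $m+1<m+k-1$.

The step that fails in [8] is the assertion, following (5.7) there, that $A^{m-1}u_{k-1}\in\mathcal R(\mathcal B_{k-1})$. In the example with $k=3$, this vector is $e_m-e_{m+2}$, and it cancels the new direction $A^mz_2=e_{m+2}$. No such cancellation occurs in (2.3), which subtracts only earlier outer vectors.

For the remaining values of $m$ and $k$, the published statement is correct.

**Proposition 4.2.** *Assume (2.4), that consecutive vectors $w_j,w_{j+1}$ are linearly independent, and that $\nu\ge m+k-1$. If $k=2$ or $m\le2$, then (1.2) holds.*

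*Proof.* For $k=2$ we have $w_2\notin\mathcal K_1$, and Theorem 3.2(ii) applies. For $m\le2$, relation (2.4) gives $w_j=\phi_j(A)w_1$ with $\phi_1=1$ and

$$\phi_{j+1}=\lambda q_j\phi_j+\sum_{i<j}p_{ij}\phi_i,$$

where $q_j\ne0$, $\deg q_j<m$, and $\deg p_{ij}\le1$. If $d_1<\dots<d_j$, each term of the sum has degree at most $d_j$, so $d_j<d_{j+1}\le d_j+m$. By induction $d_k\ge k-1$, and Lemma 3.1 with (2.1) gives (1.2). ∎

*Remark 4.3.* Theorem 3.2, like [8, Theorem 5.2], concerns subspaces and not iterates. For truncated methods it does not imply the finite termination suggested in [8, section 8].

To see this, let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let $A=2I+J$. Use one step of GMRES as the inner method, and orthogonalize $Az_j$ against $w_j$ only. Then $z_j=\frac25w_j$ and $w_{j+1}=Jw_j$, so $\mathcal R(\mathcal B_2)=\mathbb R^2$. The $(k+1)\times k$ matrix $T_k=(t_{ij})$ is bidiagonal, with $t_{jj}=\frac45$ and $t_{j+1,j}=\frac25$. The residual of the least squares problem $\min_y\|e_1-T_ky\|$, which defines the iterate, is a nonzero multiple of $(1,-2,\dots,(-2)^k)^T$. The $k$th residual of (1.1) is therefore a nonzero multiple of

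$$\sum_{i=0}^k(-2J)^iw_1=(I+2J)^{-1}\big(I-(-2J)^{k+1}\big)w_1,$$

which never vanishes because $J$ is orthogonal.

## 5. Conclusion

We have shown that the inner subspaces of the methods (2.2)–(2.3), with nonzero inner solutions, add up to a single Krylov subspace of the initial residual. Its dimension is given by (3.1), and the bound of Simoncini and Szyld follows whenever the grade is at least $m+k-1$.

For the recurrence printed in [8], independence of consecutive outer vectors suffices only when $m\le2$ or $k=2$. In general, given the grade condition, the bound holds exactly when some outer vector leaves $\mathcal K_{k-1}$.
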